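\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\regret}{Regret}

\begin{document}

\title{A Short Derivation of Regret-optimal Estimation and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorems of Goel and Hassibi on filters and controllers which minimize worst-case regret against a clairvoyant policy in a linear time-varying system. We derive both from one rule: in each round, act as though the remaining disturbances will be the worst ones. A convexity argument shows that this rule is optimal, and completing the square puts both problems in the form to which it applies. The only outside results needed are Gaussian conditioning and the Kalman filter; neither $H_\infty$ theory nor Nehari's theorem is assumed. We recover the exact feasibility tests, state-space policies of dimensions $3n$ and $2n$, and the tight regret bounds, using three Riccati recursions in place of seven. The argument holds at the optimal level itself, and it corrects the output equation of the original filter.
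\end{abstract}

\section{Introduction}
A controller must act before it sees the disturbances that will follow, and a filter must report an estimate before it sees the measurements that would improve it. The $H_2$ approach handles this uncertainty by averaging over a noise model, while the $H_\infty$ approach guards against the costliest disturbance. Goel and Hassibi \cite{GH} studied a third criterion. They compare a causal policy with a clairvoyant one on the same disturbance, and minimize the largest ratio of the excess cost, or \textit{regret}, to the energy of the disturbance.

Their main results \cite[Theorems 3 and 4]{GH} solve this problem for every finite-horizon linear time-varying system with $n$ states. In both estimation and control they provide
\begin{enumerate}
\item[(i)] an exact test for whether the ratio can be held below $\gamma^2$;
\item[(ii)] a state-space policy which does so, computable in time linear in the horizon, with $3n$ states for the filter and $2n$ for the controller, counting the state of the plant;
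\item[(iii)] at the threshold $\gamma_{opt}$ of the test, an optimal policy, whose regret is at most $\gamma_{opt}^2$ times the energy.
\end{enumerate}
The proofs build state-space models for five triangular factors, one of them by reversing a Markov model in time. These models are inverted, composed, and passed to the $H_\infty$ synthesis theorems. In this paper we ask how much of this machinery is needed, and find that a direct argument in the time domain suffices.

\subsection{Contributions of this paper}
We prove (i)--(iii) in both settings (Theorems \ref{filter-thm} and \ref{control-thm}), with no added assumptions and with optimality among all causal policies, linear or not. Two observations make the proof short.

First, both problems amount to predicting a linear function of future inputs. Suppose the prediction is chosen to be exact on the worst continuation of the input. The new squared error then has zero value and zero gradient at that continuation, so the worst case is unchanged as long as a certain quadratic stays convex. This convexity condition is also necessary (Lemma \ref{prediction-lem}). The argument replaces both $H_\infty$ theorems.

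Second, the regret of a filter involves the covariance of the smoothing error, which is the reason for the three factorizations in the original derivation of the filter. By carrying one scalar running sum through the Kalman filter, we write the quadratic form of this covariance as a sum of stage costs (Lemma \ref{sum-lem}). One completion of the square then disposes of it.

Our filter uses two Riccati recursions instead of four, and our controller uses one instead of three. All other matrix recursions are linear. In control, $\gamma_{opt}$ is given by a formula and needs no bisection.

Our formulas look different from those of \cite{GH}, but for $\gamma>\gamma_{opt}$ they realize the same input-output maps as the $H_\infty$ reductions of that paper (Proposition \ref{same-prop}). The formulas printed in its June 2021 version cannot be proved verbatim. In the controller, the last Riccati recursion omits the disturbance column, and the test has $\gamma^2I$ where the reduction gives $I$. In the filter, the final simplification to $\hat s_t=L_t\hat x_{t\mid t}$ drops a term, and the resulting filter can violate the regret bound (Section \ref{example-sec}). Theorem \ref{filter-thm} shows that $3n$ states suffice nonetheless.

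\subsection{Related work}
The closest derivations treat time-invariant systems over an infinite horizon. Sabag, Goel, Lale and Hassibi \cite{SGLH} reduce regret-optimal control to a Nehari problem. Our Theorem \ref{control-thm} is the time-varying counterpart of their formula, and our lower bound adapts their argument for nonlinear policies. Sabag and Hassibi \cite{SH} obtain a filter with $3n$ states from three Riccati equations. Both papers compute spectral factors, split a transfer function into causal and anticausal parts, and invoke a Nehari solution drawn from the theory in \cite{HSK}. A finite-horizon Nehari reduction at the operator level appears in \cite{GHmf}, and the reduction to $H_\infty$ control is also used in \cite{GHdyn,LS}. Semidefinite formulations \cite{DSZ,MFDLF,BDF} are brief, but they optimize over matrices which grow with the horizon and do not give (ii).

Several of our ingredients are known. The threshold in Lemma \ref{prediction-lem} is Arveson's distance formula \cite{Arv}, and its inductive step plays the role of Parrott's theorem \cite{Par}; see \cite{DV} for the time-varying state-space theory. Acting on the worst continuation is the certainty equivalence principle of minimax control \cite{Whi,BB}, which also underlies the central $H_\infty$ filter \cite{HSK}. Writing control regret as a sum of squares follows \cite{FS}; see also \cite{GHpow}. Identity \eqref{split} is the Schur complement step of \cite{SH,GH}. Formula \eqref{smoother} is the Bryson--Frazier smoother \cite{KSH}, and augmenting the state of a Kalman filter is a classical device in smoothing \cite{AM}. We prove what we need of these results. Our contribution is the short route through them, and in particular the use of Lemma \ref{sum-lem} in place of the factorizations.

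\section{Preliminaries}
Time runs over $t=0,\ldots,T-1$. For a signal $w$ we write $\|w\|^2=\sum_t\|w_t\|^2$ for its energy, and $w_{<t}$, $w_{\ge t}$, etc.\ for its parts. A policy is \textit{causal} if its output at time $t$ is a function, possibly nonlinear, of its inputs at times $0,\ldots,t$. We write $\rho$ for the spectral radius and $\dagger$ for the pseudoinverse. Matrix square roots are symmetric. In both settings $x_t\in\mathbb{R}^n$, $x_0=0$, and all system matrices are known.

In the estimation setting,
\[
x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+v_t,\qquad s_t=L_tx_t .
\]
The disturbance is $d=(u,v)$. An estimator maps $y$ to $\hat s$ and pays $\|s-\hat s\|^2$; a causal estimator is called a filter. In the control setting,
\[
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t .
\]
A controller maps the disturbance $w$ to $u$ and pays $\sum_t(x_t^\top Q_tx_t+u_t^\top R_tu_t)$, where $Q_t\succeq0$ and $R_t\succ0$.

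\subsection{Robust prediction}
We will reduce both settings to the following problem of Nehari type.

\begin{problem}[Prediction at level $\gamma$]\label{prediction-prob}
Given matrices $F_t,G_t,D_t$, let an input $w$ determine $\lambda_t\in\mathbb{R}^n$ by
\begin{equation}\label{costate}
\lambda_T=0,\qquad \lambda_t=F_t^\top\lambda_{t+1}+G_t^\top w_t .
\end{equation}
Find a causal predictor $w\mapsto z$ whose errors $\epsilon_t=z_t+D_t^\top\lambda_{t+1}$ satisfy $\|\epsilon\|^2\le\gamma^2\|w\|^2$ for all $w$.
\end{problem}

Starting from $Z_0=0$ and $\Pi_T=0$, define
\begin{equation}\label{gramians}
\begin{gathered}
Z_{t+1}=F_tZ_tF_t^\top+D_tD_t^\top,\qquad
\Pi_t=F_t^\top\Pi_{t+1}F_t+G_t^\top G_t,\\
h(F,G,D)=\max_{0\le t<T}\rho(Z_t\Pi_t).
\end{gathered}
\end{equation}
Our predictor has one state $\eta_t\in\mathbb{R}^n$, with $\eta_0=0$:
\begin{equation}\label{predictor}
\begin{aligned}
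\bar\eta_t&=\eta_t+Z_tG_t^\top w_t,\\
z_t&=-D_t^\top\Pi_{t+1}\big(\gamma^2I-F_tZ_tF_t^\top\Pi_{t+1}\big)^\dagger F_t\bar\eta_t,\\
\eta_{t+1}&=F_t\bar\eta_t+D_tz_t .
\end{aligned}
\end{equation}

\begin{lemma}\label{prediction-lem}
Let $h=h(F,G,D)$.
\begin{enumerate}
\item[(a)] For every causal predictor there is some $w\ne0$ with $\|\epsilon\|^2\ge h\|w\|^2$.
\item[(b)] If $\gamma^2\ge h$, then \eqref{predictor} solves Problem \ref{prediction-prob}. The inequality there is strict if $\gamma^2>h$ and $w\ne0$.
\item[(c)] If $h=0$, then $D_t^\top\lambda_{t+1}=0$ for all $t$ and $w$.
\end{enumerate}
\end{lemma}
\noindent The proof is in Section \ref{prediction-proof}.

\subsection{The noncausal estimator}
The benchmark in estimation is the smoother $\hat s_{nc}=\mathcal{L}\mathcal{H}^\top(I+\mathcal{H}\mathcal{H}^\top)^{-1}y$, where the matrices $\mathcal{H},\mathcal{L}$ are defined by $y=\mathcal{H}u+v$ and $s=\mathcal{L}u$. Equivalently, $\hat s_{nc}=\expect[s\mid y]$ when $d$ is standard Gaussian. We use this distribution only to compute linear maps; our regret bounds hold for every $d$. Put $\mathcal{E}=\cov(s\mid y)$.

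We quote two textbook facts \cite{AM,KSH}. First, if $a,b,e$ are jointly Gaussian and $e$ is standard, then
\begin{equation}\label{conditioning}
\expect[a\mid e]=\expect a+\cov(a,e)e,\qquad
\cov(a,b\mid e)=\cov(a,b)-\cov(a,e)\cov(e,b).
\end{equation}
Second, consider the Kalman filter, started from $P_0=0$ and $\hat x_0=0$:
\begin{equation}\label{kalman}
\begin{gathered}
\Sigma_t=I+C_tP_tC_t^\top,\qquad G_t=\Sigma_t^{-1/2}C_t,\qquad N_t=I-P_tG_t^\top G_t,\\
F_t=A_tN_t,\qquad P_{t+1}=F_tP_tA_t^\top+B_tB_t^\top,\\
e_t=\Sigma_t^{-1/2}(y_t-C_t\hat x_t),\qquad
\hat x_{t\mid t}=\hat x_t+P_tG_t^\top e_t,\qquad \hat x_{t+1}=A_t\hat x_{t\mid t}.
\end{gathered}
\end{equation}
The mean and covariance of $x_t$ are $\hat x_t,P_t$ given $y_{<t}$, and $\hat x_{t\mid t},N_tP_t$ given $y_{\le t}$. The innovation sequence $e$ is standard Gaussian, and $e$ and $y$ are causal linear functions of each other.

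\begin{lemma}\label{sum-lem}
Put $D_t=F_tP_tL_t^\top$ and define $\lambda$ by \eqref{costate} with input $e$. Then
\begin{equation}\label{smoother}
\hat s_{nc,t}=L_t\hat x_{t\mid t}+D_t^\top\lambda_{t+1}.
\end{equation}
For any sequence $\delta$, let $\xi_0=0$ and $\xi_{t+1}=F_t\xi_t+D_t\delta_t$. Then
\begin{equation}\label{variance}
\delta^\top\mathcal{E}\delta=\sum_t\ell_t,\qquad
\ell_t=\delta_t^\top L_tN_t\big(P_tL_t^\top\delta_t+2\xi_t\big)-\|G_t\xi_t\|^2 .
\end{equation}
\end{lemma}
\noindent The proof is in Section \ref{sum-proof}.

\subsection{Regret-optimal estimation and control}
The regret of a filter is $\|s-\hat s\|^2-\|s-\hat s_{nc}\|^2$. The regret of a controller is its cost minus the least cost of any control sequence on the same $w$. A policy \textit{attains level} $\gamma\ge0$ if, on every nonzero disturbance, its regret is at most $\gamma^2$ times the energy of the disturbance. It attains the level \textit{strictly} if this inequality is always strict.

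\begin{problem}[Regret-suboptimal estimation or control]
Given $\gamma>0$, decide whether a causal policy attains level $\gamma$, or attains it strictly, and construct one if so.
\end{problem}

\begin{problem}[Regret-optimal estimation or control]
Find the infimum $\gamma_{opt}$ of the levels attained by causal policies, and a causal policy which attains it.
\end{problem}

\section{Regret-optimal estimation}
We begin by removing the part of the disturbance which no estimator can see. Write $e=\mathcal{V}d$ and $s-\hat s_{nc}=\mathcal{M}d$. In the Gaussian model $e$ is standard and is independent of the smoothing error, so
\[
\mathcal{V}\mathcal{V}^\top=I,\qquad \mathcal{M}\mathcal{V}^\top=0,\qquad \mathcal{M}\mathcal{M}^\top=\mathcal{E}.
\]
Thus $d=\mathcal{V}^\top e+d^\perp$, where $e$ and $d^\perp\in\ker\mathcal{V}$ can be chosen freely and $\|d\|^2=\|e\|^2+\|d^\perp\|^2$. For any filter, $\delta=\hat s_{nc}-\hat s$ depends only on $e$, and $s-\hat s=\delta+\mathcal{M}d^\perp$. The regret is therefore $\|\delta\|^2+2\delta^\top\mathcal{M}d^\perp$. Setting $\Omega=I+\gamma^{-2}\mathcal{E}$, we get
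\begin{equation}\label{split}
\regret-\gamma^2\|d\|^2=\delta^\top\Omega\delta-\gamma^2\|e\|^2-\|\gamma d^\perp-\gamma^{-1}\mathcal{M}^\top\delta\|^2 .
\end{equation}
Since $\mathcal{M}^\top\delta\in\ker\mathcal{V}$, for every $e$ there is a $d^\perp$ which makes the last term vanish. The task is thus to keep $\delta^\top\Omega\delta$ below $\gamma^2\|e\|^2$.

By Lemma \ref{sum-lem}, $\delta^\top\Omega\delta$ is a linear-quadratic cost with state $\xi$ and input $\delta$. Completing the square turns it into the error energy of Problem \ref{prediction-prob}, and gives the following result.

\begin{theorem}\label{filter-thm}
Fix $\gamma>0$ and use the notation of \eqref{kalman} and Lemma \ref{sum-lem}. Starting from $X_T=0$ and $U_0=0$, define
\begin{equation}\label{filter-matrices}
\begin{aligned}
H_t&=I+\gamma^{-2}L_tN_tP_tL_t^\top+D_t^\top X_{t+1}D_t,\\
K_t&=H_t^{-1}\big(\gamma^{-2}L_tN_t+D_t^\top X_{t+1}F_t\big),\\
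X_t&=F_t^\top X_{t+1}F_t-\gamma^{-2}G_t^\top G_t-K_t^\top H_tK_t,\\
U_{t+1}&=F_tU_tF_t^\top+D_tD_t^\top,\qquad
\tilde D_t=(D_t+F_tU_tK_t^\top)H_t^{1/2}.
\end{aligned}
\end{equation}
These matrices are well defined, with $H_t\succeq I$. Let $h_\gamma=h(F,G,\tilde D)$. Some filter attains level $\gamma$ if and only if $h_\gamma\le\gamma^2$, and some filter attains it strictly if and only if $h_\gamma<\gamma^2$. In either case one such filter is $\hat s_t=L_t\hat x_{t\mid t}-b_t$, where $\mu_0=0$,
\begin{equation}\label{filter}
\bar\mu_t=\mu_t+U_tG_t^\top e_t,\qquad
b_t=H_t^{-1/2}z_t-K_t\bar\mu_t,\qquad
\mu_{t+1}=F_t\bar\mu_t+D_tb_t,
\end{equation}
and $z$ is the output of \eqref{gramians}--\eqref{predictor} with data $(F,G,\tilde D)$ and input $e$. Its state $(\hat x_t,\mu_t,\eta_t)$ has dimension $3n$.

If $\gamma_{opt}>0$, then $\gamma_{opt}$ is the smallest $\gamma$ with $h_\gamma\le\gamma^2$, and the filter at this level is regret-optimal. If $\gamma_{opt}=0$, the Kalman filter is regret-optimal. The optimal filter has regret at most $\gamma_{opt}^2(\|u\|^2+\|v\|^2)$, and no filter admits a smaller constant.
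\end{theorem}
\noindent The proof is in Section \ref{filter-proof}. Each recursion makes one pass over the horizon, so the test and the filter take time linear in $T$. Bisection locates $\gamma_{opt}$.

\section{Regret-optimal control}
A controller sees the whole disturbance as it arrives, so there is no hidden part to remove. We need only the standard LQR recursion, for which we reuse the letters of the previous sections. Starting from $P_T=0$, let
\begin{equation}\label{lqr}
\begin{gathered}
H_t=R_t+B_{u,t}^\top P_{t+1}B_{u,t},\qquad
K_t=H_t^{-1}B_{u,t}^\top P_{t+1},\qquad
F_t=(I-B_{u,t}K_t)A_t,\\
P_t=Q_t+A_t^\top P_{t+1}F_t,\qquad
G_t=B_{w,t}^\top P_{t+1}F_t,\qquad D_t=B_{u,t}H_t^{-1/2}.
\end{gathered}
\end{equation}
Since $P_t=Q_t+F_t^\top P_{t+1}F_t+A_t^\top K_t^\top R_tK_tA_t$, induction gives $P_t\succeq0$ and $H_t\succ0$. With these data, the regret turns out to be exactly the error energy of Problem \ref{prediction-prob}.

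\begin{theorem}\label{control-thm}
Let $Z_t,\Pi_t$ be given by \eqref{gramians} with the data \eqref{lqr}. Then
\[
\gamma_{opt}^2=\max_{0\le t<T}\rho(Z_t\Pi_t).
\]
Some causal controller attains level $\gamma$ if and only if $\gamma\ge\gamma_{opt}$, and some causal controller attains it strictly if and only if $\gamma>\gamma_{opt}$. In either case one such controller is
\begin{equation}\label{controller}
u_t=-K_t(A_tx_t+B_{w,t}w_t)+H_t^{-1/2}z_t,
\end{equation}
where $z$ is the output of \eqref{predictor}. Its state $(x_t,\eta_t)$ has dimension $2n$. At $\gamma=\gamma_{opt}$ it has regret at most $\gamma_{opt}^2\|w\|^2$, and no causal controller admits a smaller constant.
\end{theorem}
\noindent The proof is in Section \ref{control-proof}. The running time is again linear in $T$.

\section{Numerical example}\label{example-sec}
We illustrate Theorem \ref{filter-thm} on a scalar system which can be solved by hand. Let $T=4$, $A_t=1$, and
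\[
(B_t)=(1,0,0,0),\qquad (C_t)=(0,0,1,1),\qquad (L_t)=(0,1,1,0).
\]
Then $s_1=s_2=u_0$, and the informative observations are $y_2=u_0+v_2$ and $y_3=u_0+v_3$. The smoother estimates $u_0$ by $(y_2+y_3)/3$. With $\kappa=1/(3\gamma^2)$, the recursions give
\[
H_1=\frac{1+2\kappa}{1+\kappa},\qquad H_2=1+\kappa,\qquad
h_\gamma=\max\Big\{\frac23H_1,\ \frac{1+2\kappa}{3}\Big\}.
\]
The first term determines the threshold, $\gamma_{opt}^2=(1+\sqrt{17})/6\approx0.854$. The optimal filter outputs $\hat s_2=\gamma_{opt}^2y_2$, and zero at all other times.

Now take the formula printed in \cite[Theorem 3]{GH}, with the initialization $\hat P_0=0$ used in its proof. Let $W=\gamma^2/H_1+1/3$, which is the diagonal entry at time $1$ of the matrix $\mathcal{W}$ in Section \ref{same-sec}. The leading entry of $\hat P_2$ is $W/(W-1)$, so the formula outputs $\hat s_1=0$ and $\hat s_2=Wy_2/(2W-1)$. As $\gamma\downarrow\gamma_{opt}$ we have $W\to1$ and $\hat s_2\to y_2$. Let $u_0=v_2=1$, with all other disturbances zero. The smoother is then exact, the energy is $2$, and the regret tends to $2>2\gamma_{opt}^2$. The printed output equation therefore needs the correction noted in the introduction.

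\section{Conclusion}
Regret-optimal estimation and control over a finite horizon reduce, by completing the square, to one prediction problem. That problem is solved by predicting exactly on the worst continuation of the input, which yields the tests, the state-space policies and the tight bounds together. A natural next question is whether Lemma \ref{sum-lem} leads to equally short formulas for measurement-feedback control \cite{GHmf}, where a similar weighted error appears.

\section{Appendix}

\subsection{Proof of Lemma \ref{prediction-lem}}\label{prediction-proof}
By \eqref{costate}, $\lambda_t=\Gamma_tw_{\ge t}$ for a matrix $\Gamma_t$ with $\Gamma_t\Gamma_t^\top=\Pi_t$. Hence, for $t<T$,
\begin{equation}\label{gain}
\max_{\|w_{\ge t}\|=1}\lambda_t^\top Z_t\lambda_t=\rho(\Gamma_t^\top Z_t\Gamma_t)=\rho(Z_t\Pi_t)\le h .
\end{equation}
For arbitrary sequences $z$ and $w$, define $\eta$ by the first and last lines of \eqref{predictor}. Then
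\begin{equation}\label{past}
\sum_{i<t}\|\epsilon_i\|^2=\lambda_t^\top Z_t\lambda_t+2\eta_t^\top\lambda_t+c_t,
\end{equation}
where $\eta_t$ and $c_t$ depend only on $z_{<t}$ and $w_{<t}$. This follows by induction: substitute \eqref{costate} for $\lambda_t$ and add $\|z_t+D_t^\top\lambda_{t+1}\|^2$. Setting $w_{\ge t}=0$ shows that $c_t\ge0$.

\medskip\noindent\textit{Part (a).} Choose $t$ and a unit vector $w_{\ge t}$ with $\lambda_t^\top Z_t\lambda_t=h$, and set $w_{<t}=0$. By causality, replacing $w$ by $-w$ leaves $\eta_t$ unchanged, so we may assume $\eta_t^\top\lambda_t\ge0$. Then \eqref{past} gives $\|\epsilon\|^2\ge h$.

\medskip\noindent\textit{Part (c).} If $h=0$, then \eqref{gain} and $Z_{t+1}\succeq D_tD_t^\top$ give $D_t^\top\Gamma_{t+1}=0$, as claimed. In this case \eqref{predictor} has $z=\epsilon=0$, which also proves (b) for $\gamma=0$.

\medskip\noindent\textit{Part (b).} Let $\gamma>0$ and define the slack
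\[
J_t=\gamma^2\|w\|^2-\sum_{i<t}\|\epsilon_i\|^2 .
\]
In round $t$, the values $w_{\le t}$ and $z_{<t}$ are known, and $J_t$ is a quadratic function of the continuation $\omega=w_{>t}$. Suppose that $J_t\ge a$ for all $\omega$. Then $J_t$ is convex and has a minimizer $\omega^*$. Choose $z_t=-D_t^\top\Gamma_{t+1}\omega^*$, so that $\epsilon_t$ vanishes at $\omega^*$.

The function $J_{t+1}=J_t-\|\epsilon_t\|^2$ has the same value at $\omega^*$ as $J_t$, and its gradient there is also zero. By \eqref{past}, its quadratic part in $\omega$ is $\gamma^2\|\omega\|^2-\lambda_{t+1}^\top Z_{t+1}\lambda_{t+1}$, which is nonnegative by \eqref{gain}. So $\omega^*$ also minimizes $J_{t+1}$, and $J_{t+1}\ge a$ for all $\omega$. Since $J_0\ge0$, induction gives $J_T\ge0$.

We check that \eqref{predictor} makes such a choice. Put $M=F_tZ_tF_t^\top$ and $\Gamma=\Gamma_{t+1}$. By \eqref{past} and \eqref{costate}, the minimizers of $J_t$ are the solutions of
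\[
\gamma^2\omega=\Gamma^\top(M\Gamma\omega+F_t\bar\eta_t).
\]
For a minimizer $\omega$, the vector $p=\gamma^{-2}(M\Gamma\omega+F_t\bar\eta_t)$ satisfies $\Gamma^\top p=\omega$, and hence $(\gamma^2I-M\Pi_{t+1})p=F_t\bar\eta_t$. This system is therefore consistent, and the pseudoinverse returns a solution. Conversely, any solution $p$ gives a minimizer $\omega^*=\Gamma^\top p$, for which $z_t=-D_t^\top\Pi_{t+1}p$.

Finally, let $\gamma^2>h$ and let $w_\tau$ be the first nonzero input. Then $z_{<\tau}=0$, so $\eta_\tau=0$ and $c_\tau=0$. By \eqref{gain} and \eqref{past}, we may start the induction in round $\tau$ with $a=(\gamma^2-h)\|w_\tau\|^2$. This gives $J_T>0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{sum-lem}}\label{sum-proof}
Fix a deterministic sequence $\delta$ and consider the running sum $\sigma_t=\sum_{i<t}\delta_i^\top s_i$. We follow its conditional mean and variance through one step of the Kalman filter, showing by induction that $\xi_t=\cov(x_t,\sigma_t\mid y_{<t})$.

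Given $y_{<t}$, we have $\cov(e_t,\sigma_t)=G_t\xi_t$ and $\cov(x_t,e_t)=P_tG_t^\top$. By \eqref{conditioning}, observing $e_t$ raises the mean of $\sigma_t$ by $\xi_t^\top G_t^\top e_t$, lowers its variance by $\|G_t\xi_t\|^2$, and changes its covariance with $x_t$ to $N_t\xi_t$.

Next we add $\delta_t^\top L_tx_t$ to the sum. This raises the mean by $\delta_t^\top L_t\hat x_{t\mid t}$ and the variance by $\delta_t^\top L_tN_t(P_tL_t^\top\delta_t+2\xi_t)$. The covariance with $x_t$ becomes $N_t(\xi_t+P_tL_t^\top\delta_t)$. Since $u_t$ is independent of $(x_t,\sigma_{t+1},y_{\le t})$, the covariance with $x_{t+1}$ is $A_t$ times this vector, which is $\xi_{t+1}$.

The variance increments sum to the variance of $\delta^\top s$ given $y$, which proves \eqref{variance}. The mean increments sum to
\[
\delta^\top\hat s_{nc}=\sum_t\big(\delta_t^\top L_t\hat x_{t\mid t}+\xi_t^\top G_t^\top e_t\big)
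=\sum_t\delta_t^\top\big(L_t\hat x_{t\mid t}+D_t^\top\lambda_{t+1}\big).
\]
The second equality holds because $\xi_t^\top G_t^\top e_t-\delta_t^\top D_t^\top\lambda_{t+1}=\xi_t^\top\lambda_t-\xi_{t+1}^\top\lambda_{t+1}$ telescopes to zero. As $\delta$ is arbitrary, \eqref{smoother} follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{filter-thm}}\label{filter-proof}
By Lemma \ref{sum-lem}, $\delta^\top\Omega\delta=\sum_t(\|\delta_t\|^2+\gamma^{-2}\ell_t)$. Whenever $H_t\succ0$, the definitions \eqref{filter-matrices} give
\begin{equation}\label{square}
\|\delta_t\|^2+\gamma^{-2}\ell_t+\xi_{t+1}^\top X_{t+1}\xi_{t+1}=\|\epsilon_t\|^2+\xi_t^\top X_t\xi_t,
\qquad \epsilon_t=H_t^{1/2}(\delta_t+K_t\xi_t).
\end{equation}
We show that $H_t\succeq I$ by backward induction. Let $\delta_t$ be arbitrary, and take $\delta_i=0$ for $i<t$ and $\delta_i=-K_i\xi_i$ for $i>t$. Then $\xi_t=0$, and summing \eqref{square} over the times after $t$ gives $\delta_t^\top H_t\delta_t=\delta^\top\Omega\delta\ge\|\delta_t\|^2$. We may now sum \eqref{square} over all times, and find that $\delta^\top\Omega\delta=\|\epsilon\|^2$ for every $\delta$.

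Take any filter, and put $b_t=L_t\hat x_{t\mid t}-\hat s_t$ and $\delta=\hat s_{nc}-\hat s$. By \eqref{smoother}, $\delta_t=b_t+D_t^\top\lambda_{t+1}$. Define $\mu$ and $z$ from $b$ by \eqref{filter}. We claim that $\xi_t=\mu_t+U_t\lambda_t$. This holds at $t=0$. If it holds at $t$, then $\xi_t=\bar\mu_t+U_tF_t^\top\lambda_{t+1}$, and so
\[
\xi_{t+1}=F_t\bar\mu_t+D_tb_t+(F_tU_tF_t^\top+D_tD_t^\top)\lambda_{t+1}=\mu_{t+1}+U_{t+1}\lambda_{t+1}.
\]
Substituting for $\delta_t$ and $\xi_t$ in $\epsilon_t$ yields
\[
\epsilon_t=H_t^{1/2}(b_t+K_t\bar\mu_t)+\tilde D_t^\top\lambda_{t+1}=z_t+\tilde D_t^\top\lambda_{t+1}.
\]
Equations \eqref{filter} can be solved recursively for $b$ or for $z$, so filters $y\mapsto\hat s$ correspond one-to-one to causal predictors $e\mapsto z$. By \eqref{split},
\[
\max_{d^\perp}\big(\regret-\gamma^2\|d\|^2\big)=\|\epsilon\|^2-\gamma^2\|e\|^2 .
\]
Lemma \ref{prediction-lem}(a) now shows that both tests are necessary. Lemma \ref{prediction-lem}(b) shows that the stated filter meets the required bound when $e\ne0$. When $e=0$, this filter has $\delta=0$ and zero regret.

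It remains to treat $\gamma_{opt}$, which is finite because any linear filter attains some level. Since $H_t\succeq I$, the function $h_\gamma$ is continuous on $\gamma>0$. If $\gamma_{opt}>0$, the test holds for all larger $\gamma$, and hence at $\gamma_{opt}$.

If $\gamma_{opt}=0$, then for each $\gamma>0$ some filter has $\|\delta\|^2\le\delta^\top\Omega\delta\le\gamma^2\|e\|^2$ for all $e\ne0$. Lemma \ref{prediction-lem}(a), applied to the errors $\delta_t=b_t+D_t^\top\lambda_{t+1}$, gives $h(F,G,D)=0$. By part (c) and \eqref{smoother}, the Kalman filter equals the smoother and has zero regret. A negative constant is impossible, since every filter has nonnegative regret when $d^\perp=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{control-thm}}\label{control-proof}
Fix sequences $u$ and $w$. Define $\lambda$ by \eqref{costate} and $z$ by \eqref{controller}, and put
\[
a_t=A_tx_t+B_{w,t}w_t,\qquad V_t(x)=x^\top P_tx+2\lambda_t^\top x,\qquad
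\epsilon_t=z_t+D_t^\top\lambda_{t+1}.
\]
Since $x_{t+1}=a_t+B_{u,t}u_t$, completing the square in $u_t$ gives
\[
u_t^\top R_tu_t+V_{t+1}(x_{t+1})
=\|\epsilon_t\|^2+(P_{t+1}a_t+2\lambda_{t+1})^\top(I-B_{u,t}K_t)a_t-\|D_t^\top\lambda_{t+1}\|^2 .
\]
The matrix $P_{t+1}(I-B_{u,t}K_t)$ is symmetric, so the part of the middle term which involves $x_t$ is
\[
x_t^\top A_t^\top P_{t+1}F_tx_t+2(G_t^\top w_t+F_t^\top\lambda_{t+1})^\top x_t=V_t(x_t)-x_t^\top Q_tx_t .
\]
The rest of the middle term and the last term depend only on $w$. Summing over $t$ and using $V_0(x_0)=V_T(x_T)=0$, we see that the cost is $\|\epsilon\|^2$ plus a function of $w$ alone. A clairvoyant controller can choose $u_0,u_1,\ldots$ in turn so that $\epsilon=0$. Hence
\[
\regret=\|\epsilon\|^2 .
\]
Equation \eqref{controller} can be solved recursively for $u$ or for $z$, so causal controllers correspond one-to-one to causal predictors. The theorem follows from Lemma \ref{prediction-lem}(a) and (b). \hfill$\blacksquare$

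\section{Agreement with the original constructions}\label{same-sec}
This section compares our policies with those of \cite{GH}; the proofs above do not depend on it. The controller constructed there is the central $H_\infty$ controller at level $1$ for the disturbance $\Delta w$. Here $\Delta$ is causal and invertible, and $\|\Delta w\|^2$ equals $\gamma^2\|w\|^2$ plus the clairvoyant cost. The filter constructed there is $\mathcal{T}\mathcal{K}_\infty$. Here $\mathcal{T}$ is causal, $\mathcal{T}\mathcal{T}^\top=\mathcal{W}:=\gamma^2\Omega^{-1}+\mathcal{E}$, and $\mathcal{K}_\infty$ is the central $H_\infty$ filter at level $1$ for $\mathcal{T}^{-1}s$.

We use the standard description of a central policy at level $1$ \cite[Chapters 4 and 9]{HSK}. Let $\Phi$ be the energy of the disturbance minus the cost. At time $t$, fix the earlier outputs. Take the stationary point of $\Phi$ over the remaining outputs and over the disturbances consistent with the data received so far, and use its output at time $t$. This description is unaffected by linear changes of variables which are causal and causally invertible.

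\begin{proposition}\label{same-prop}
For $\gamma>\gamma_{opt}$, this filter and this controller coincide with those of Theorems \ref{filter-thm} and \ref{control-thm}.
\end{proposition}

\begin{proof}
In control, $\Phi=\gamma^2\|w\|^2-\|\epsilon\|^2$. In estimation, $\Phi=\|d\|^2-q^\top\mathcal{W}q$, where $q=\mathcal{W}^{-1}(\delta+\mathcal{M}d^\perp)$. Stationarity in $d^\perp$ means $d^\perp=\mathcal{M}^\top q$, so that $\delta=(\mathcal{W}-\mathcal{E})q=\gamma^2\Omega^{-1}q$. Eliminating $d^\perp$ leaves
\[
\Phi=\|e\|^2-q^\top(\mathcal{W}-\mathcal{E})q=\gamma^{-2}\big(\gamma^2\|e\|^2-\|\epsilon\|^2\big).
\]
In both settings, then, $\Phi$ is a positive multiple of the slack $J_T$ of Section \ref{prediction-proof}. Stationarity in $z_{\ge t}$ gives $\epsilon_{\ge t}=0$, and stationarity in the continuation $\omega$ then gives $\nabla J_t=0$. Since $\gamma^2>h$, the function $J_{t+1}$ is strictly convex in $\omega$, and hence so is $J_t=J_{t+1}+\|\epsilon_t\|^2$. Thus $\omega=\omega^*$, and $z_t$ is the output of \eqref{predictor}.
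\end{proof}

\end{document}
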